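# Safe Exploration of Smooth Constraints: Minimax Rates for General Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study safe exploration, in which a learner uses noisy evaluations to map the region where an unknown function is nonnegative, without ever evaluating outside that region. For a function of bounded norm in a reproducing kernel Hilbert space with information gain $\gamma_n$, existing algorithms use $n$ evaluations to certify everything reachable with margin $\tilde O(\gamma_n/\sqrt n)$. This guarantee is vacuous for many standard kernels. We give an algorithm with margin $\tilde O(\sqrt{\gamma_n/n})$. We prove a matching lower bound for every Hölder-continuous kernel on $[0,1]^d$ with infinite rank and positive diagonal, even for learners that may evaluate unsafe points. We also obtain the minimax margin for Hölder classes of every smoothness and, under a constraint qualification, regret $\tilde O(\sqrt{\gamma_TT})$ with no constraint violations. The main tool is a rejection step that lets stored observations guide exploration while making the decisions almost independent of their noise.

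## 1 Introduction

In applications such as tuning a robot's controller or adjusting a medical treatment, some settings must never be tried, and we do not know in advance which ones. A setting $x$ is safe if $g(x)\ge0$, where $g$ is unknown and observed with noise. Starting from a setting known to be safe, the learner evaluates $g$, extrapolates to certify further settings, evaluates there, and continues (Sui et al., 2015). With finitely many evaluations it can pass only through regions where safety holds with some *margin* $\epsilon$. We ask how small this margin can be with $n$ evaluations.

The usual model places $g$ in a ball of a reproducing kernel Hilbert space (RKHS), whose complexity is measured by the maximal information gain $\gamma_n$. Two kinds of confidence bounds are available in this model.

**Bounds for adaptive designs.** Safe exploration algorithms use confidence bounds that hold however the evaluation points were chosen. These are about $\sqrt{\gamma_n}$ posterior standard deviations wide (Srinivas et al., 2010; Chowdhury and Gopalan, 2017). The best guarantee we know of for general kernels is margin $\tilde O(\gamma_n/\sqrt n)$ (Prajapat et al., 2024). For a Matérn kernel of smoothness $\nu\le d/2$, this does not tend to zero.

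**Bounds for fixed designs.** If the evaluation points do not depend on the noise, the factor $\sqrt{\gamma_n}$ becomes logarithmic. Optimal unconstrained bandit algorithms exploit this by choosing the points for each accuracy level using only data from coarser levels (Valko et al., 2013; Li and Scarlett, 2022). A safe learner cannot do so, because its most accurate estimates determine where it may go next. Starting afresh whenever the old design stops sufficing can take about $\gamma_n$ restarts, which loses the same factor. To our knowledge, it has remained open whether this loss is inherent to safety.

**Our contribution: safe exploration at the fixed-design rate.** We show that the minimax margin is $\tilde\Theta(\sqrt{\gamma_n/n})$. The upper and lower bounds match kernel by kernel, without assumptions on eigenvalue decay.

| Class | Earlier general guarantee | This paper |
|---|---|---|
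| General kernel | $\gamma_n/\sqrt n$ | $\sqrt{\gamma_n/n}$, optimal |
| Matérn kernel, smoothness $\nu$ | $n^{-\frac{2\nu-d}{4\nu+2d}}$ | $n^{-\frac{\nu}{2\nu+d}}$, optimal |
| Hölder ball, smoothness $\beta$ | – | $n^{-\frac{\beta}{2\beta+d}}$, optimal |

*Table 1: Margin after $n$ evaluations, up to logarithmic factors, for fixed input dimension $d$.*

Our algorithm holds a hypothesis about $g$ and repeatedly looks for a certified point where the hypothesis is wrong. Stored observations propose such a point, and fresh evaluations at that point decide whether to accept it. We choose the acceptance probability so that the stored noise cancels from the law of the accepted point. The stored observations therefore continue to obey fixed-design confidence bounds. As a result, $m$ adaptive corrections in a class of dimension $D$ cost $\tilde O((D+m)/\epsilon^2)$ evaluations, whereas restarting costs $\tilde O(Dm/\epsilon^2)$.

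### 1.1 Related Literature

**Safe exploration.** The bounds for SafeOpt and its descendants (Sui et al., 2015; Turchetta et al., 2016, 2019) scale with the number of reachable points. Bottero et al. (2022) and Prajapat et al. (2024) treat continuous domains. The latter is closest to our work. It requires $n/(\beta_n\gamma_n)\gtrsim\epsilon^{-2}$, where the squared confidence multiplier $\beta_n$ is of order $\gamma_n$. Losalka and Scarlett (2023) obtain regret $\tilde O(\gamma_T\sqrt T)$ under a monotonicity assumption.

**Kernel and smooth bandits.** Vakili et al. (2021) asked whether confidence bounds for kernel regression can be tightened under sequential designs, and Lattimore (2023) gave a negative answer in continuous time. Our result is consistent with his, since we control how the design depends on the data. Domain partitioning (Janz et al., 2020) and tuned regularization (Whitehouse et al., 2023) reduce the loss in unconstrained problems for particular kernel families. Like Hu et al. (2022), we make decisions on a partition much finer than the scale of estimation, and check that a point is estimable before using its estimate. We measure complexity by the eluder dimension (Russo and Van Roy, 2013). Bounds like our Lemma 1 appear in Huang et al. (2021) for kernels and in Grant and Leslie (2020) for univariate smooth functions.

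**Adaptive data analysis and exact sampling.** Our outer loop is the halving algorithm with equivalence queries (Angluin, 1988; Littlestone, 1988). Keeping a public hypothesis beside protected data follows Roth and Roughgarden (2010), and Lemma 6 is a max-information argument in the sense of Dwork et al. (2015). Our target law is the exponential mechanism (McSherry and Talwar, 2007). Dughmi et al. (2017) showed how to sample such a law exactly from noisy scores using Bernoulli factories, including the Poisson construction used below. What we add is the use of reusable data as the proposal, so that the correction step protects those data.

### 1.2 Notation

We write $\|h\|_S=\sup_{x\in S}|h(x)|$, with $\|h\|_\emptyset=0$. For a positive operator $V$, let $\|u\|_V^2=\langle u,Vu\rangle$. The function $\operatorname{clip}$ projects onto $[0,1]$. The symbols $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors, and constants $c,C$ may change from line to line.

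### 1.3 Organization

Section 2 states the problem, Section 3 gives the algorithm, and Section 4 gives the upper and lower bounds. Section 5 concludes. Appendix A treats optimization and regret, and Appendix B contains the remaining proofs.

## 2 The Safe Exploration Problem

### 2.1 Noisy Evaluations

The learner knows a class $\mathcal G$ of functions on a set $\mathcal X$ and a rule assigning to each $g\in\mathcal G$ a set $\operatorname{Safe}(g)\subseteq\mathcal X$. The *standard rule* is $\operatorname{Safe}(g)=\{x:g(x)\ge0\}$. Our upper bound holds for any rule. At step $t$ the learner chooses $x_t$ and observes $y_t=g(x_t)+\eta_t$, for a fixed unknown $g\in\mathcal G$.

**Assumption 1 (Noise).** Conditionally on everything preceding $y_t$, including $x_t$ and the learner's random draws so far, $\mathbb E e^{\theta\eta_t}\le e^{\theta^2/2}$ for all $\theta\in\mathbb R$.

The noise law is unknown and may depend on the past.

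### 2.2 Function Classes

**Assumption 2 (Convex Envelope).** $\mathcal G$ is contained in a known convex class $\mathcal H=-\mathcal H$ of functions with values in $[-1,1]$. For each $\alpha>0$, the domain has a finite partition into cells on each of which every $h\in\mathcal H$ varies by at most $\alpha$. We denote the least number of cells by $K(\alpha)$.

The class $\mathcal G$ need not be convex. It encodes all prior knowledge, such as a safe starting point or a Lipschitz constant.

**Definition 1 (Eluder Dimension).** A point $x$ is *$\rho$-dependent* on $z_1,\dots,z_j$ if every $h\in\mathcal H$ with $\sum_l h(z_l)^2\le\rho^2$ satisfies $|h(x)|\le\rho$. Otherwise it is *$\rho$-independent*. Let $D(\rho)$ be the greatest length of a sequence in which every point is $\rho$-independent of its predecessors.

We have two examples in mind. A *kernel ball* is the unit ball of the RKHS of a kernel $k$ with $k(x,x)\le1$. Writing $\phi(x)=k(x,\cdot)$, its information gain is
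$$\gamma_n=\sup_{x_1,\dots,x_n}\tfrac12\log\det\Big(I+\sum_{t\le n}\phi(x_t)\otimes\phi(x_t)\Big).$$
A *$\beta$-smooth ball*, for $\beta>0$, is either the unit ball of the Hölder space $C^\beta([0,1]^d)$ or the kernel ball of a Matérn kernel of smoothness $\beta$ on $[0,1]^d$.

**Lemma 1.** *Let $0<\rho\le1$.*

1. *$D$ is nonincreasing and $D(\rho)\le2K(\rho/4)$.*
2. *For a kernel ball, $D(\rho)\le5\gamma_n$ whenever $n\rho^2\ge10(\gamma_n+1)$.*
3. *For a $\beta$-smooth ball, $D(\rho)\le C\rho^{-d/\beta}\log^{1+d/(2\beta)}(2/\rho)$.*

### 2.3 The Reachable Set

Suppose we know that $g$ is within $\tau$ of a function $A$ on a set $S$. The points we can then certify are
$$\operatorname{Cert}(S,A,\tau)=\bigcap\{\operatorname{Safe}(g'):g'\in\mathcal G,\ \|g'-A\|_S\le\tau\}.$$

**Definition 2 (Reachable Set).** $R_\epsilon(g)$ is the smallest set $S$ with $\operatorname{Cert}(S,g,\epsilon)\subseteq S$.

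This set exists because $\operatorname{Cert}$ is increasing in $S$. It contains every *seed*, meaning a point that is safe for all of $\mathcal G$. If $\mathcal G$ carries a Lipschitz bound, it contains the $\epsilon$-reachable set of Sui et al. (2015), which uses only that bound to extrapolate.

**Lemma 2.** *Let $\mathcal H$ be uniformly equicontinuous on a metric space and use the standard rule. If $U$ is connected, contains a seed, and $g\ge2\epsilon$ on $U$, then $U\subseteq R_\epsilon(g)$.*

Conversely, a sufficiently cautious learner cannot leave the reachable set of margin $n^{-1/2}$.

**Proposition 1.** *Let $\mathcal X$ be finite and the noise standard Gaussian. Suppose an algorithm makes at most $n$ evaluations and, for every function in $\mathcal G$, all of them are safe with probability at least $1-\delta$. Under $g$, it evaluates a point outside $R_\epsilon(g)$ with probability at most $|\mathcal X|(\delta e^{n\epsilon^2})^{1/2}$.*

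### 2.4 Minimax Margin

An algorithm is *$(\epsilon,\delta)$-correct* if, for every $g\in\mathcal G$ and every admissible noise process, with probability at least $1-\delta$ it evaluates only safe points and returns a set $\hat S$ with
$$R_\epsilon(g)\subseteq\hat S\subseteq\operatorname{Safe}(g).\tag{1}$$

For the minimax question we use the standard rule and $\mathcal G=\{g\in\mathcal H:g(x_0)\ge0\}$. The *minimax margin* $\mathcal E_n$ is the infimum of those $\epsilon$ for which, for every known seed $x_0$, some $(\epsilon,1/4)$-correct algorithm makes at most $n$ evaluations.

## 3 SafeCompare: An Exploration Algorithm for Any Convex Class

### 3.1 A Linear Estimator

For convex classes, a linear functional can be estimated linearly at the accuracy given by its modulus of continuity (Donoho, 1994). We need the following version.

**Lemma 3.** *If $x$ is $\rho$-dependent on $z_1,\dots,z_j$, there are weights $a_l(x)$ with*
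$$\sum_l a_l(x)^2\le1,\qquad\sup_{h\in\mathcal H}\Big|h(x)-\sum_l a_l(x)h(z_l)\Big|\le\rho.\tag{2}$$

We fix one choice of weights for each list and each $x$.

### 3.2 Answering Comparison Queries

A *comparison query* $(P,A,\tau)$ consists of a finite set $P\subseteq\mathcal X$, a hypothesis $A:P\to\mathbb R$, and a threshold $\tau$. The possible answers are $\bot$, meaning agreement, and the *counterexamples* $(x,s)\in P\times\{-1,1\}$. Their scores are
$$u(\bot;g)=\tau,\qquad u((x,s);g)=s\,(g(x)-A(x)).$$
An answer is *$\alpha$-valid* if its score is within $\alpha$ of the largest score. For valid answers,
$$\bot\ \text{ implies }\ \|g-A\|_P\le\tau+\alpha,\qquad(x,s)\ \text{ implies }\ s\,(g(x)-A(x))\ge\tau-\alpha.\tag{3}$$

**Algorithm 1: Compare.** The parameters are $\alpha$ and $L$. Set
$$\rho=\frac{\alpha}{8L},\qquad\lambda=\frac L\alpha,\qquad r=\Big\lceil\frac{2L}{\rho^2}\Big\rceil.$$
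A list $z_1,z_2,\dots$ with stored averages $\bar y_1,\bar y_2,\dots$ is initially empty and is kept between calls. On a query $(P,A,\tau)$:

1. While some point of $P$ is $\rho$-independent of the list, append one such point, chosen by a fixed rule. Store the average of $r$ fresh evaluations there.
2. Set $\tilde g(x)=\sum_l a_l(x)\bar y_l$ for $x\in P$.
3. Repeat the following trial until an answer is accepted, and return that answer.
   - Propose $\omega$ with probability proportional to $e^{\lambda u(\omega;\tilde g)}$.
   - If $\omega=\bot$, accept with probability $e^{-1/2}$.
   - If $\omega=(x,s)$, draw $B\sim\operatorname{Poisson}(1)$ and toss $B$ coins. For each coin, take the average $\bar y$ of $r$ fresh evaluations at $x$, and let the coin land heads with probability $\operatorname{clip}\big(\tfrac12-\lambda s(\bar y-\tilde g(x))\big)$. Accept if no coin lands heads.

Evaluations made in step 3 are never stored. Apart from clipping, $(x,s)$ is accepted with probability $e^{-1/2}e^{\lambda s(g(x)-\tilde g(x))}$. Multiplying this by the proposal weight eliminates $\tilde g$.

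### 3.3 Our Algorithm

Fix $\epsilon,\delta\in(0,1]$ and set
$$\alpha=\epsilon/10,\qquad K=K(\alpha/8),\qquad L=3\log\frac{60K}{\epsilon\delta}.\tag{4}$$
Fix a partition into $K$ cells as in Assumption 2.

**Lemma 4.** *There is a set $\mathcal V_0$ of at most $(4K/\alpha)^{D(\alpha/2)}$ functions such that every $h\in\mathcal H$ is uniformly within $\alpha$ of one of them.*

**Algorithm 2: SafeCompare.** Start with $P=\emptyset$ and $\mathcal V=\mathcal V_0$. While $\mathcal V\ne\emptyset$:

1. Let $A(x)$ be a median of the values $h(x)$, $h\in\mathcal V$. Call Compare on $(P,A,3\alpha)$.
2. If the answer is $(x,s)$, keep only those $h\in\mathcal V$ with $s(h(x)-A(x))>0$.
3. If the answer is $\bot$, compute $S=\operatorname{Cert}(P,A,4\alpha)$.
   - If $S$ meets a cell containing no point of $P$, add to $P$ one point of $S$ from that cell.
   - Otherwise return $\hat S=S$ and the estimate $\hat g(x)=A(p)$, where $p$ is the point of $P$ in the cell of $x\in\hat S$.

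All choices in Algorithm 2 follow fixed rules, so it sees the data only through the answers of Compare. If $\mathcal V$ becomes empty, it returns the empty set.

### 3.4 Running Time

The set $\mathcal V_0$ may be exponentially large. For kernels, ridge regression can replace both the median and the weights of Lemma 3.

**Proposition 2.** *Let $\mathcal H$ be a kernel ball on a finite domain, and suppose that $n\ge2$ and*
$$n\epsilon^2\ge C(\gamma_n+1)\log^4(|\mathcal X|n/\delta).$$
*Then some $(\epsilon,\delta)$-correct algorithm uses at most $n$ evaluations, at most $|\mathcal X|+1$ computations of $\operatorname{Cert}$, and an expected number of further arithmetic operations polynomial in $|\mathcal X|$ and $n$.*

Under the standard rule, with seed and Lipschitz constraints, computing $\operatorname{Cert}$ takes one convex program per point.

## 4 Theoretical Guarantees: Upper and Lower Bounds on the Minimax Margin

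Assumptions 1 and 2 are in force throughout.

### 4.1 Margin Upper Bound

We first analyze Compare on its own. A *client* is a deterministic rule that maps the answers received so far to the next query, or halts. Suppose that, whatever the answers, the client uses sets of at most $K$ points, makes at most $M$ queries, and halts no later than its $m$th counterexample. Let $L\ge\log(16KM/\delta)$ and $\zeta=e^{-L}$.

For the $i$th query, with set $P_i$, scores $u_i$ and estimate $\tilde g_i$, define
$$\pi_i(\omega)\propto e^{\lambda u_i(\omega;g)},\qquad E_i=\{\|\tilde g_i-g\|_{P_i}\le2\rho\}.$$
The law $\pi_i$ is determined by $g$ and the earlier answers. Let $\mathcal F_i$ be the full history through step 2 of the $i$th call, and let $\omega_i$ be the answer.

The next two lemmas feed into each other. An accurate estimate makes the answer nearly independent of the noise, and such answers keep later estimates accurate.

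**Lemma 5.** *On $E_i$, we have $\mathbb P(\omega_i=\omega\mid\mathcal F_i)\le e^{2\zeta}\pi_i(\omega)$ for every $\omega$.*

**Lemma 6.** *The probability that $E_i$ fails for some query is at most $3KMe^{-L}$.*

**Theorem 1 (Adaptive Comparisons).** *While answering the $i$th query, Compare evaluates only points of $P_i$. With probability at least $1-\delta$, all its answers are $\alpha$-valid and its total number of evaluations is at most*
$$\big(D(\alpha/(8L))+4m+11L\big)\big\lceil128L^3/\alpha^2\big\rceil.$$

The total number of queries enters only through $L$. This matters because the certified set may grow in a very large number of small steps.

**Theorem 2 (Upper Bound).** *With $L$ as in (4) and an absolute constant $C_1\ge1$, let*
$$N(\epsilon,\delta)=C_1\,\frac{\big(D(\epsilon/(80L))+1\big)L^4}{\epsilon^2}.$$
*With probability at least $1-\delta$, SafeCompare evaluates only safe points, stops within $N(\epsilon,\delta)$ evaluations, and returns $\hat S$ and $\hat g$ satisfying (1) and $\|\hat g-g\|_{\hat S}\le\epsilon/2$.*

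*Proof sketch.* Each counterexample halves $\mathcal V$, so $m=\tilde O(D)$. Each agreement, except the last, adds a cell. At termination $g$ is known accurately on all of $\hat S$, so nothing further can be certified with margin $\epsilon$.

Cutting the algorithm off at $N(\epsilon,\delta)$ evaluations makes the budget deterministic and preserves the guarantee.

### 4.2 Margin Lower Bound

**Theorem 3 (Lower Bound).** *Let $\mathcal X=[0,1]^d$ and let the noise be standard Gaussian. In the setting of Section 2.4, suppose that for every seed some algorithm with at most $n$ evaluations achieves (1) with probability at least $3/4$ for all $g\in\mathcal G$. The algorithm may evaluate unsafe points.*

1. *If $\mathcal H$ is the kernel ball of a continuous kernel with $k(x,x)>0$, then, for a constant $C_k$ depending only on $k$,*
$$\gamma_n\le C_k\,(n\epsilon^2+1)\log(en).$$
2. *If $\mathcal H$ is a $\beta$-smooth ball and $\epsilon$ is sufficiently small, then $n\ge c\,\epsilon^{-2-d/\beta}$.*

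*Proof sketch.* Consider a function that is barely safe on a whole cube. To certify the cube, the learner must rule out a small dip at each of its points. Its expected design must then have uniformly small posterior variance, and the existence of such a design bounds the information gain of every design.

**Corollary 1.** *For every Hölder-continuous kernel on $[0,1]^d$ of infinite rank with $0<k(x,x)\le1$, and all sufficiently large $n$,*
$$c\sqrt{\frac{\gamma_n}{n\log n}}\ \le\ \mathcal E_n\ \le\ C\log^2(n)\sqrt{\frac{\gamma_n}{n}}.$$
*For a $\beta$-smooth ball, $\mathcal E_n=\tilde\Theta(n^{-\beta/(2\beta+d)})$. The constants depend on the class but not on $n$.*

## 5 Conclusions

We determined the minimax margin of safe exploration, up to logarithmic factors, for general kernels and for Hölder classes. Requiring every evaluation to be safe costs at most logarithmic factors over certifying the same set with unrestricted evaluations.

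We have not optimized the factor $L^4$, which grows like $d^4$ on a continuous $d$-dimensional domain. As in earlier work, the class must be known. We count evaluations and do not charge for travel between certified points.

## Appendix A. Extension to Safe Optimization

Suppose each evaluation also returns a noisy value of an objective $f\in\mathcal H$, with noise satisfying Assumption 1.

### A.1 Simple Regret

View $(f,g)$ as one function on two copies of $\mathcal X$, and declare both copies of a point safe when the point is. The envelope $\mathcal H\times\mathcal H$ at most doubles $D$ and $K$. Doubling $K$ in (4) is the same as halving $\delta$, so Theorem 2 holds for pairs with budget $2N(\epsilon,\delta/2)$.

For the class $\mathcal H\times\mathcal G$, certification depends only on $g$, so the reachable set consists of two copies of $R_\epsilon(g)$. Maximizing $\hat f$ over $\hat S$ gives the following.

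**Corollary 2.** *Suppose there is a seed. With probability at least $1-\delta$, at most $2N(\epsilon,\delta/2)$ evaluations, all safe, produce a safe point $\hat x$ with $f(\hat x)\ge\sup_{R_\epsilon(g)}f-\epsilon$.*

### A.2 Cumulative Regret

Let $\mathcal H$ be uniformly equicontinuous, and use the standard rule with seed $x_0$. We compete with a point $x^*$ that may lie on the boundary of the safe set, and write $f^*=f(x^*)$.

**Assumption 3 (Constraint Qualification).** For a known $\kappa\ge1$, there is an unknown continuous path $\Gamma:[0,1]\to\mathcal X$ with $\Gamma(0)=x^*$, $\Gamma(1)=x_0$, and
$$g(\Gamma(t))\ge t/\kappa,\qquad f(\Gamma(t))\ge f^*-2t.$$

For example, if $f$ and $g$ are concave on a convex domain and $g(x_0)\ge1/\kappa$, the straight segment works for every safe $x^*$. The assumption itself requires no convexity.

**Theorem 4.** *Suppose Assumption 3 holds and $\epsilon\in(0,1]$ satisfies $N(\epsilon,\delta/(2T))\le T$. There is an algorithm that, with probability at least $1-\delta$, evaluates only safe points and has*
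$$\sum_{t\le T}\big(f^*-f(x_t)\big)\le108\,\kappa\epsilon T.$$

*Proof.* If $\epsilon>1/(2\kappa)$, play $x_0$ throughout. Otherwise let $t_j=2^{-j}$ and $\epsilon_j=t_j/(2\kappa)$, and let $J$ be the last index with $\epsilon_J\ge\epsilon$. Since $\epsilon^{-2}\le T$, we have $J+1\le T$.

In phase $j=0,\dots,J$, run SafeCompare on the pair $(f,g)$ with margin $\epsilon_j$, failure probability $\delta/T$, class $\mathcal G_j$, and the rule
$$\operatorname{Safe}(f',g')=\{g'\ge0,\ f'\ge v_j\}.$$
Start with $v_0=-1$ and $\mathcal G_0=\{(f',g')\in\mathcal H^2:g'(x_0)\ge0\}$. From the outputs $\hat S_j,\hat f_j$, define
$$\ell_j=\max_{i\le j}\max_{x\in\hat S_i}\big(\hat f_i(x)-\epsilon_i\big),\qquad v_{j+1}=\ell_j-3t_j.$$
Let $\mathcal G_{j+1}$ consist of the pairs in $\mathcal H^2$ with $g'\ge0$ and $|f'-\hat f_j|\le\epsilon_j$ on $\hat S_j$. After phase $J$, play a point attaining $\ell_J$. Stop whenever time $T$ is reached.

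If phase $j$ succeeds, then $(f,g)\in\mathcal G_{j+1}$. Applying Theorem 2 conditionally on earlier phases shows that all phases succeed with probability at least $1-\delta$. We work on this event.

We claim that, for every $j$, either $\ell_j>f^*$ or $\Gamma(t_j)\in\hat S_j$. This holds for $j=0$ because $\Gamma(1)=x_0$. If $\ell_j>f^*$, then $\ell_{j+1}>f^*$. Otherwise every pair in $\mathcal G_{j+1}$ has $g'(\Gamma(t_j))\ge0$ and
$$f'(\Gamma(t_j))\ge f^*-2t_j-2\epsilon_j\ge f^*-3t_j\ge v_{j+1}.$$
So $\Gamma(t_j)$ is a seed for phase $j+1$. On the connected set $\Gamma([t_{j+1},t_j])$ we have $g\ge2\epsilon_{j+1}$ and $f-v_{j+1}\ge t_j\ge2\epsilon_{j+1}$. The proof of Lemma 2, applied to both inequalities, gives $\Gamma(t_{j+1})\in\hat S_{j+1}$. This proves the claim.

Either alternative implies $\ell_j\ge f^*-3t_j$. Hence every evaluation in phase $j$ has regret at most $12t_j=24\kappa\epsilon_j$. Since $\epsilon^2N(\epsilon,\cdot)$ is nonincreasing in $\epsilon$, phase $j$ makes at most $2T\epsilon^2/\epsilon_j^2$ evaluations. The phases therefore contribute at most
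$$48\kappa T\epsilon^2\sum_{j\le J}\epsilon_j^{-1}\le96\kappa\epsilon T.$$
Each remaining round costs at most $3t_J\le12\kappa\epsilon$. ∎

Choosing $\epsilon$ as in the proof of Corollary 1 gives regret $\tilde O(\kappa\sqrt{\gamma_TT})$ for Hölder-continuous kernels on $[0,1]^d$, and $\tilde O(\kappa T^{(\beta+d)/(2\beta+d)})$ for $\beta$-smooth balls.

For Matérn kernels, Scarlett et al. (2017) prove that even unconstrained optimization requires $\Omega(\epsilon^{-2-d/\nu})$ evaluations and incurs regret $\Omega(T^{(\nu+d)/(2\nu+d)})$. These bounds apply here by taking $g$ to be a small positive constant and $|f|\le1/2$. Assumption 3 then holds with a path that stays at $x^*$ for $t\le1/2$. Thus, for Matérn kernels, Corollary 2 and Theorem 4 are optimal in $\epsilon$ and $T$ up to logarithmic factors.

## Appendix B. Omitted Proofs

### B.1 Proofs for Section 2

*Proof of Lemma 1.* For part 1, $\mathcal H$ is closed under multiplication by scalars in $[0,1]$. A witness of independence at one scale therefore rescales to a witness at any smaller scale. Now use cells on which functions vary by at most $\rho/4$. If $|h(x)|>\rho$ and two predecessors of $x$ lie in its cell, their squared values sum to more than $2(3\rho/4)^2>\rho^2$. So an independent sequence has at most two points per cell.

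For part 2, let $j=\lfloor5\gamma_n\rfloor+1$. Repeating each of any $j$ points $\lceil\rho^{-2}\rceil$ times uses at most $n$ points. Hence
$$\det\Big(I+\rho^{-2}\sum_{l\le j}\phi(z_l)\otimes\phi(z_l)\Big)\le e^{2\gamma_n}<(3/2)^j.\tag{5}$$
Suppose the points formed an independent sequence, and put $V_i=\rho^2I+\sum_{l<i}\phi(z_l)\otimes\phi(z_l)$. A witness $h$ for $z_i$ has $\|h\|_{V_i}^2\le2\rho^2$ and $|h(z_i)|>\rho$, so $\|\phi(z_i)\|^2_{V_i^{-1}}>1/2$. The determinant equals $\prod_i(1+\|\phi(z_i)\|^2_{V_i^{-1}})$, contradicting (5).

For part 3, on a cube of side $b$ every $h\in\mathcal H$ is within $Cb^\beta$ of a polynomial of degree at most $\lfloor\beta\rfloor$. For Hölder balls this is Taylor's theorem. The Matérn RKHS is the Sobolev space $H^{\beta+d/2}$ with an equivalent norm, and the same bound follows from its embedding in the Hölder–Zygmund space of order $\beta$. Let $\psi(x)\in\mathbb R^q$ list the monomials rescaled to the cube. The polynomial is bounded on the cube, so it equals $\langle\theta,\psi(x)\rangle$ with $\|\theta\|,\|\psi(x)\|\le C_0$.

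Let $j=\lceil C_2\log(2/\rho)\rceil$, and choose $b$ so that the approximation error is at most $\rho/(2\sqrt j)$. Suppose some cube contains $j$ points $z_1,\dots,z_j$ of an independent sequence, in that order. Put $V_i=(\rho/C_0)^2I+\sum_{l<i}\psi(z_l)\psi(z_l)^\top$. The polynomial approximating the witness for $z_i$ satisfies
$$|\langle\theta,\psi(z_i)\rangle|>\rho/2,\qquad\|\theta\|^2_{V_i}\le\rho^2+(3\rho/2)^2.$$
Thus $\|\psi(z_i)\|^2_{V_i^{-1}}>1/13$, and comparing determinants gives $(14/13)^j\le(1+jC_0^4/\rho^2)^q$. This is false for a large enough constant $C_2$. So each of the $O((\sqrt j/\rho)^{d/\beta})$ cubes contains fewer than $j$ points. ∎

*Proof of Lemma 2.* Choose $b>0$ so that every $h\in\mathcal H$ changes by at most $\epsilon$ over distance $b$. Let $x\in U\cap R_\epsilon(g)$. Every $g'\in\mathcal G$ within $\epsilon$ of $g$ on $R_\epsilon(g)$ has $g'(x)\ge\epsilon$, and is therefore nonnegative within distance $b$ of $x$. So this whole ball lies in $R_\epsilon(g)$. Since $U$ is connected, each of its points is joined to the seed by a finite chain in $U$ with steps at most $b$. ∎

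*Proof of Proposition 1.* Fix $x\notin R_\epsilon(g)$. Some $g'\in\mathcal G$ is within $\epsilon$ of $g$ on $R_\epsilon(g)$ and has $x\notin\operatorname{Safe}(g')$. Let $F$ be the event that the first evaluation outside $R_\epsilon(g)$ is at $x$, so that $\mathbb P_{g'}(F)\le\delta$. The likelihood ratio of $g$ to $g'$, for the observations preceding the first exit, has second moment at most $e^{n\epsilon^2}$ under $g'$. Cauchy–Schwarz gives $\mathbb P_g(F)\le(\delta e^{n\epsilon^2})^{1/2}$. Sum over $x$. ∎

### B.2 Proofs for Section 3

*Proof of Lemma 3.* Write $h(z)=(h(z_l))_l$. If $\|h(z)\|_2>\rho$, applying dependence to $\rho h/\|h(z)\|_2\in\mathcal H$ gives $|h(x)|\le\|h(z)\|_2$. So $h(x)-\|h(z)\|_2\le\rho$ for all $h\in\mathcal H$. The minimax theorem gives
$$\min_{\|a\|_2\le1}\sup_{h\in\mathcal H}\big(h(x)-\langle a,h(z)\rangle\big)=\sup_{h\in\mathcal H}\big(h(x)-\|h(z)\|_2\big)\le\rho.$$
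Symmetry of $\mathcal H$ supplies the absolute value. ∎

*Proof of Lemma 4.* Take an $(\alpha/2)$-independent sequence of the greatest length $j=D(\alpha/2)\le2K$. Every point is $(\alpha/2)$-dependent on it. If $\|h(z)-h'(z)\|_2\le\alpha$, dependence applied to $(h-h')/2\in\mathcal H$ gives $\|h-h'\|_{\mathcal X}\le\alpha$. Cut $[-1,1]^j$ into at most $(4K/\alpha)^j$ cubes of side at most $\alpha/\sqrt{2K}$. Choose one function for each cube that contains some vector $h(z)$. ∎

Proposition 2 relies on Theorem 1 and is proved at the end of the next subsection.

### B.3 Proofs for Section 4.1

By Assumption 1, the noise $\bar\eta$ in an average of $r$ fresh evaluations has conditional mean zero and satisfies
$$\mathbb E[e^{\theta\bar\eta}\mid\text{past}]\le e^{\theta^2/(2r)}.\tag{6}$$

*Proof of Lemma 5.* Condition on $\mathcal F_i$ and assume $E_i$. Define
$$p(\omega)=\tfrac12-\lambda\big(u_i(\omega;g)-u_i(\omega;\tilde g_i)\big).$$
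Since $2\lambda\rho=1/4$, we have $p(\omega)\in[1/4,3/4]$.

For $\omega=(x,s)$, a coin lands heads with probability $\operatorname{clip}(p(\omega)-\lambda s\bar\eta)$. Given everything before that coin's evaluations, the expectation of this quantity differs from $p(\omega)$ by at most
$$\mathbb E(\lambda|\bar\eta|-\tfrac14)_+\le\int_{1/4}^\infty2e^{-64Lt^2}\,dt\le\zeta.$$
Here we used (6) and $r/(2\lambda^2)\ge64L$. Given $B$, the probability of no heads therefore lies between $(1-p(\omega)-\zeta)^B$ and $(1-p(\omega)+\zeta)^B$. Since $\mathbb E t^B=e^{t-1}$, the acceptance probability is within a factor $e^{\zeta}$ of $e^{-p(\omega)}$. For $\omega=\bot$ it is exactly $e^{-p(\omega)}$.

Let $\tilde\pi$ be the proposal law. By the definition of $p$,
$$\tilde\pi(\omega)e^{-p(\omega)}=c\,\pi_i(\omega)$$
for an $\mathcal F_i$-measurable $c$ that does not depend on $\omega$. So each trial, given its past, returns $\omega$ with probability within a factor $e^\zeta$ of $c\pi_i(\omega)$.

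Every trial is accepted with probability at least $1/e$, so the expected number $\mu$ of trials is finite. Summing over trials,
$$e^{-\zeta}c\mu\,\pi_i(\omega)\le\mathbb P(\omega_i=\omega\mid\mathcal F_i)\le e^{\zeta}c\mu\,\pi_i(\omega).$$
Summing the left inequality over $\omega$ gives $c\mu\le e^\zeta$. Substituting this into the right inequality proves the lemma. ∎

*Proof of Lemma 6.* Fix $i$ and a sequence of answers $w=(w_1,\dots,w_{i-1})$ after which the client makes another query. This sequence determines the first $i$ queries, the laws $\pi_1,\dots,\pi_i$, the points appended during each of those calls, and the weights used in call $i$. Put $\Pi(w)=\prod_{j<i}\pi_j(w_j)$. Then $\sum_w\Pi(w)\le1$.

Fix $x\in P_i$ and a sign $s$. Let $a_l$ be the weights for $x$ determined by $w$, and let $\bar\eta_l=\bar y_l-g(z_l)$. With $\theta=r\rho$, define
$$Z=\prod_{j<i}\frac{\mathbf 1\{E_j,\ \omega_j=w_j\}}{e^{2\zeta}\pi_j(w_j)}\ \prod_l\exp\Big(\theta sa_l\bar\eta_l-\frac{\theta^2a_l^2}{2r}\Big),$$
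where $Z=0$ as soon as an indicator vanishes.

Order the factors by the time at which they are revealed. While the running product is nonzero, the next factor has conditional expectation at most one. This follows from Lemma 5 for an answer, and from (6) for a stored average, because $a_l$ is a fixed number. Hence $\mathbb EZ\le1$.

Since $\sum_la_l^2\le1$ and $\theta\rho-\theta^2/(2r)=r\rho^2/2\ge L$, Markov's inequality gives
$$\mathbb P\Big(\omega_{<i}=w,\ E_1,\dots,E_{i-1},\ s\sum_la_l\bar\eta_l>\rho\Big)\le e^{2\zeta M}\,\Pi(w)\,e^{-L}.$$
By (2), if $E_i$ is the first event to fail, then one of these events occurs. Summing over $x$, $s$, $w$ and $i$ bounds the failure probability by $2KMe^{2\zeta M}e^{-L}$. Finally, $2\zeta M\le1/8$. ∎

*Proof of Theorem 1.* The claim about where evaluations occur is immediate from Algorithm 1.

A query has at most $2K$ invalid answers, and each has $\pi_i$-probability at most $e^{-\lambda\alpha}=e^{-L}$. By Lemma 5, the probability that some query has $E_i$ but receives an invalid answer is at most $3KMe^{-L}$.

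The stored list is a $\rho$-independent sequence, so step 1 uses at most $D(\rho)r$ evaluations in total.

Step 3 uses $r$ evaluations per coin. The successive Poisson counts are independent, and a zero count always produces a counterexample. The total number of coins is therefore at most the sum of the counts preceding the $m$th zero. This is a sum of $m$ independent copies of a variable $Y$ with
$$\mathbb E\,1.1^{Y}=\frac{e^{-1}}{1-(e^{0.1}-e^{-1})}<1.41.$$
It exceeds $4m+11L$ with probability at most $1.41^m\,1.1^{-4m-11L}\le e^{-L}$.

Together with Lemma 6, the total failure probability is at most $7KMe^{-L}\le\delta$. ∎

*Proof of Theorem 2.* **Budget.** Each counterexample removes at least half of $\mathcal V$. Algorithm 2 is thus a client with $m=\lfloor\log_2|\mathcal V_0|\rfloor+1$ and $M=K+m+1$. Lemmas 1 and 4 give
$$m\le D(\alpha/2)\log_2(4K/\alpha)+1\le D(\rho)L+1,\qquad M\le5K^2/\alpha.$$
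So the value of $L$ in (4) is at least $\log(16KM/\delta)$, and Theorem 1 gives the stated budget. Assume from now on that all answers are valid.

**Termination.** Let $h^*\in\mathcal V_0$ be within $\alpha$ of $g$. By (3), every counterexample has $s(g(x)-A(x))\ge2\alpha$, so $h^*$ is never removed. The algorithm therefore returns in step 3.

**Safety.** After an answer $\bot$, (3) gives $\|g-A\|_P\le4\alpha$. Hence $\operatorname{Cert}(P,A,4\alpha)\subseteq\operatorname{Safe}(g)$. All points added to $P$, all evaluated points, and all points of $\hat S$ are therefore safe.

**Completeness.** At termination, each point of $\hat S$ shares a cell with a point of $P$. This gives $\|\hat g-g\|_{\hat S}\le4\alpha+\alpha/8\le\epsilon/2$. It also shows that any $g'\in\mathcal G$ with $\|g'-A\|_P\le4\alpha$ satisfies
$$\|g'-g\|_{\hat S}\le8\alpha+\alpha/4\le\epsilon.$$
Consequently $\operatorname{Cert}(\hat S,g,\epsilon)\subseteq\operatorname{Cert}(P,A,4\alpha)=\hat S$. Definition 2 now gives $R_\epsilon(g)\subseteq\hat S$. ∎

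*Proof of Proposition 2.* Use singleton cells, $\alpha=\epsilon/20$, and $L=C'\log(|\mathcal X|n/\delta)$. For $C$ large enough, $n\rho^2\ge10(\gamma_n+1)$, so (5) applies.

In Compare, let $V=\rho^2I+\sum_l\phi(z_l)\otimes\phi(z_l)$, and append $x$ when $\|\phi(x)\|_{V^{-1}}>1$. Each addition at least doubles the determinant in (5), so the list has at most $5\gamma_n$ points. Use the ridge weights $a_l(x)=\langle\phi(z_l),V^{-1}\phi(x)\rangle$. They satisfy (2), because
$$\sum_la_l(x)^2\le\|\phi(x)\|^2_{V^{-1}}\le1,\qquad\Big|h(x)-\sum_la_l(x)h(z_l)\Big|=\rho^2|\langle h,V^{-1}\phi(x)\rangle|\le\rho.$$
The list and weights are still determined by past answers. Theorem 1 therefore holds with $5\gamma_n$ in place of $D$.

In Algorithm 2, let $A$ be the kernel ridge fit, with regularizer $\rho^2$, to an initially empty list of pairs $(x_i,v_i)$. Query with threshold $9\alpha$, and after $\bot$ use $\operatorname{Cert}(P,A,10\alpha)$. Safety and completeness follow as before.

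After a counterexample at $x$, bisect $[-1,1]$ using queries $(\{x\},\text{midpoint},\alpha)$. Stop at $\bot$, or when the interval has length at most $4\alpha$. By (3), the final midpoint $v$ has $|v-g(x)|\le2\alpha$. Append $(x,v)$ to the list of pairs. Since $|g(x)-A(x)|\ge8\alpha$, we have $|v-A(x)|\ge6\alpha$.

Let $A_i$ be the fit before the $i$th pair is added. Let $W_i=\rho^2I+\sum_{l<i}\phi(x_l)\otimes\phi(x_l)$ and $b_i=\|\phi(x_i)\|^2_{W_i^{-1}}$. The ridge regression identity (Zhdanov and Kalnishkan, 2013) states that
$$\sum_{i\le j}\frac{(v_i-A_i(x_i))^2}{1+b_i}=\min_h\Big\{\sum_{i\le j}(v_i-h(x_i))^2+\rho^2\|h\|^2\Big\},$$
where the minimum is over the RKHS. Taking $h=g$ bounds the right side by $5\alpha^2j$. Thus $\sum_{i\le j}(1+b_i)^{-1}\le5j/36$, and the arithmetic–geometric mean inequality gives $\prod_{i\le j}(1+b_i)\ge(36/5)^j$. By (5), at most $5\gamma_n$ pairs are added when the answers are valid. We halt the client if this number is exceeded.

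It follows that $m=O((\gamma_n+1)\log(2/\epsilon))$ and $M\le|\mathcal X|+2m+1$. Theorem 1 gives the evaluation bound. All fits and tests are linear systems in kernel matrices of size at most $n$, and each call makes at most $e$ trials in expectation. ∎

### B.4 Proofs for Section 4.2

*Proof of Theorem 3.* We use one testing fact. Let $g,g'\in\mathcal G$ and $x\in R_\epsilon(g)$, and suppose that
$$\mathbb E_g\sum_t\big(g(x_t)-g'(x_t)\big)^2\le\tfrac14.\tag{7}$$
Then $g'(x)\ge0$. Indeed, the Kullback–Leibler divergence between the two laws of the history is at most $1/8$. Pinsker's inequality gives $\mathbb P_{g'}(x\in\hat S)\ge3/4-1/4$, which is incompatible with (1) if $g'(x)<0$.

**Part 1.** Let $c_0=\frac12\min_xk(x,x)$. Cover $[0,1]^d$ by subcubes $U_1,\dots,U_J$ with centers $z_j$, small enough that $k(z_j,\cdot)\ge c_0$ on $U_j$. If $\epsilon>c_0/4$, the claim follows from $\gamma_n\le n/2$. Otherwise let
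$$g_j=(2\epsilon/c_0)\,k(z_j,\cdot).$$
This function has norm at most $1/2$ and takes values in $[2\epsilon,2\epsilon/c_0]$ on $U_j$. With seed $z_j$, Lemma 2 gives $U_j\subseteq R_\epsilon(g_j)$.

Run the algorithm for seed $z_j$ on $g_j$, and put
$$\Sigma_j=\mathbb E_{g_j}\sum_t\phi(x_t)\otimes\phi(x_t),\qquad\Sigma=\sum_{j\le J}\big(\Sigma_j+\epsilon^{-2}\phi(z_j)\otimes\phi(z_j)\big).$$
Let $V=I+\Sigma$ and $\sigma(x)=\|\phi(x)\|_{V^{-1}}$.

For $x\in U_j$, set $w=V^{-1}\phi(x)/(2\sigma(x))$. Then $w(x)=\sigma(x)/2$ and $\|w\|_V^2=1/4$. The latter implies
$$\|w\|\le\tfrac12,\qquad|w(z_j)|\le\epsilon/2,\qquad\langle w,\Sigma_jw\rangle\le\tfrac14.$$
So $g'=g_j-w$ lies in the kernel ball, is nonnegative at the seed, and satisfies (7) with $g=g_j$. Therefore $g'(x)\ge0$. We conclude that $\sigma(x)\le4\epsilon/c_0$ for every $x\in[0,1]^d$.

Now let $G=\sum_{t\le n}\phi(x'_t)\otimes\phi(x'_t)$ for arbitrary points $x'_t$. The map $t\mapsto t/(1+t)$ is increasing, and $G+\Sigma$ is an integral of $\phi\otimes\phi$ against a measure of mass at most $n+J(n+\epsilon^{-2})$. Hence
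$$\operatorname{tr}\big(G(I+G)^{-1}\big)\le\operatorname{tr}\big((G+\Sigma)(I+G+\Sigma)^{-1}\big)\le\operatorname{tr}\big((G+\Sigma)V^{-1}\big)\le\big(n+J(n+\epsilon^{-2})\big)\frac{16\epsilon^2}{c_0^2}.$$
The eigenvalues of $G$ lie in $[0,n]$, and on that interval $\log(1+t)\le\frac t{1+t}(1+\log(1+n))$. Summing over eigenvalues and taking the supremum over the points proves part 1.

**Part 2.** Let $g\equiv2\epsilon$, which has norm at most $1/2$ for small $\epsilon$. By Lemma 2, $R_\epsilon(g)=[0,1]^d$. A smooth bump of height $3\epsilon$ and width $b\le1$ has norm at most $C\epsilon b^{-\beta}$ in both $C^\beta$ and $H^{\beta+d/2}$. There are therefore $q\ge c\epsilon^{-d/\beta}$ such bumps with norm at most $1/2$ and disjoint supports avoiding the seed.

Under $g$, one of the supports receives at most $n/q$ evaluations in expectation. Subtracting its bump from $g$ gives a function in $\mathcal G$ that is negative somewhere. So (7) must fail, which means $9\epsilon^2n/q>1/4$. ∎

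*Proof of Corollary 1.* In all these classes $K(\alpha)$ is at most polynomial in $1/\alpha$. Thus $L=O(\log n)$ for $\epsilon\ge n^{-1/2}$ and $\delta=1/4$.

For a kernel ball, take $\epsilon=C\log^2(n)\sqrt{(\gamma_n+1)/n}$ with $C$ large. If $\epsilon\le1$, Lemma 1 gives $D(\epsilon/(80L))\le5\gamma_n$, and hence $N(\epsilon,1/4)\le n$. If $\epsilon>1$, use $\mathcal E_n\le2$, which holds because $R_2(g)$ is just the set of seeds.

For the lower bound, infinite rank provides, for every $q$, a set of $q$ points with a nonsingular Gram matrix. Repeating these points shows that $\gamma_n\ge\frac q2\log n-C_q$. So $\gamma_n/\log n\to\infty$, and part 1 of Theorem 3 gives the claim for large $n$.

For $\beta$-smooth balls, combine Theorem 2 with part 3 of Lemma 1 and part 2 of Theorem 3. ∎
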